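# Optimal Latent Dimension for Measure-conditional Networks and Statistical Distance Surrogates

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove a quantitative form of the universal approximation theorem of Yang, Meng and Karniadakis for networks whose inputs are probability measures. Under an arbitrary distribution of inputs, $m$ pooled features attain the worst-case rate of $m$ independent samples up to logarithms, and we prove a converse. For Lipschitz semiconcave functionals, and for measure-conditional discriminators of the quadratic transport cost, we obtain the exact order $m^{-2/d}$ in every dimension $d\ge2$, with no regularity assumption on the measures.

## 1 Introduction

A network can read a probability measure by averaging a feature map over it, as in DeepSets (Zaheer et al., 2017). Yang, Meng and Karniadakis (2021) built GAN discriminators and surrogates of statistical distances from networks of the form
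$$H(P_1,\dots,P_k)=g(\mathbb E_{P_1}[f_1],\dots,\mathbb E_{P_k}[f_k]),\qquad f_j:\mathbb R^{n_j}\to\mathbb R^{m_j}.\tag{1}$$
Their Theorem 5.1 states that these networks are dense in $C(\prod_j\mathcal P(K_j))$ when the sets $K_j\subset\mathbb R^{n_j}$ are compact and the activation is analytic, Lipschitz and non-polynomial.

Density gives no bound on the *latent dimensions* $m_j$. On a $d$-dimensional domain, a smoothed histogram with $m$ bins approximates Wasserstein-Lipschitz functionals to within $O(m^{-1/d})$. We show that one network can keep this uniform guarantee and be much more accurate in the mean, whatever the distribution of its inputs. For any class of discriminators, the mean error is controlled by the Rademacher complexity, with an overhead polynomial in $d$. For semiconcave functionals, such as smooth transport costs, the exponent doubles to $2/d$. Over this class we prove a matching lower bound.

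Density under weaker assumptions is known; see Pevný and Kovařík (2019) for general activations and Yao et al. (2026) for unbounded domains. Binning was used by Pham and Warin (2022), and De Pascale et al. (2026) give first-order estimates for localized moments. Shi et al. (2023) obtain rates for composite functionals, while Siegel et al. (2026) and Syed et al. (2026) treat point clouds of fixed size. For the quadratic transport cost, Alfonsi et al. (2019) reach the rate $m^{-2}$ on the line for regular measures, and Jacobs and Phillips (2026) study grid sketches of Hölder densities.

The closest ideas come from streaming algorithms. Our encoder combines the Count-Min sketch (Cormode and Muthukrishnan, 2005) with recursive subsampling (Braverman and Ostrovsky, 2013). Linear sketches are also known to produce samples (Monemizadeh and Woodruff, 2010). Together with the empirical rates of Chizat et al. (2020), this suggests the exponent $2/d$ for $d\ge4$. That route loses logarithms, and it gives only the exponent $1/2$ for $d=2,3$. The exact order rests on an entropy estimate for the fine scales of convex functions (Lemma 2). To our knowledge, both the estimate and the rate are new.

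Section 2 explains why we measure the mean error. Section 3 states the approximation theorem and its converse, and Section 4 applies them to transport surrogates. Section 5 lists the limitations. The theorems are proved in the Supplementary Material.

## 2 Mean Error and the Latent Dimension

For a bounded class $\mathcal D$ of continuous functions on $[0,1]^d$ and a signed measure $\nu$, put
$$\|\nu\|_{\mathcal D}=\sup_{\phi\in\mathcal D}\Big|\int\phi\,d\nu\Big|,\qquad 
\mathfrak R_s(\mathcal D)=\sup_{x_1,\dots,x_s}\mathbb E\sup_{\phi\in\mathcal D}\Big|\frac1s\sum_{i=1}^s\varepsilon_i\phi(x_i)\Big|,$$
where the $\varepsilon_i$ are independent uniform signs. The 1-Lipschitz functions vanishing at $0$ give the Wasserstein distance $W_1$.

### 2.1 The Uniform Norm Is Expensive: An Illustrative Example

Let $\mathcal D=\{\cos(\pi w\cdot x):w\in\{0,1\}^d\}$ and $F(P,Q)=\|P-Q\|_{\mathcal D}$. The classical rank argument for Hadamard matrices shows that $m_1<2^{d-1}$ forces $\|F-H\|_\infty\ge1/\sqrt2$.

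Indeed, $\mathcal D$ is an orthonormal basis for the uniform probability on $\{0,1\}^d$. Let $\Pi$ project onto the span of $1$ and the coordinates of $f_1$. Its trace is at most $2^{d-1}$, so for some $\phi\in\mathcal D$ the function $u=\phi-\Pi\phi$ has $\|u\|_2^2\ge1/2$. The probability measures $P,P'$ with densities $2u_\pm/\|u\|_1$ have the same features, so $H(P,P')=H(P',P')$. However, $F(P',P')=0$ and $F(P,P')\ge2\|u\|_2^2/\|u\|_1\ge\sqrt2$.

### 2.2 Benefits of Averaging over the Inputs

Surrogates are trained with a loss averaged over a distribution $\mu$ of inputs. In the example, $\mathfrak R_s(\mathcal D)\le C\sqrt{d/s}$. Theorem 3.1 therefore gives mean error $\epsilon$, for every $\mu$, with latent dimension $d^5\epsilon^{-2}$ up to logarithms.

The reason is that $P$ and $P'$ were chosen after the features. We draw the features at random and bound the expected error at each fixed input. Some realization is then accurate on average over $\mu$.

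## 3 Universal Approximation Property with Rates

After rescaling, assume $K_j\subset[0,1]^{n_j}$. Give $\mathcal X=\prod_{j=1}^k\mathcal P(K_j)$ the product weak topology. Fix an activation $h$ and any positive numbers of hidden layers for $g,f_1,\dots,f_k$. Let $\mathcal H_{\mathbf m}$ consist of the networks (1) with latent dimensions $\mathbf m=(m_1,\dots,m_k)$ and arbitrary hidden widths.

Write $\omega_F$ for the modulus of continuity of $F$ in the metric $\sum_jW_1(P_j,P_j')$. Let $\mathcal C_d$ be the class of convex 1-Lipschitz functions on $[0,1]^d$ that vanish at $0$. The constants $C,c$ are absolute, and $C_d,c_d$ depend only on $d$.

**Theorem 3.1.** *Let $h$ be continuous and non-polynomial. For each $j$, writing $d=n_j$, let $(\mathcal D_j,m_j,e_j)$ be of one of the following types.*

*(A) $\mathcal D_j$ is any bounded class of $L$-Lipschitz functions, where $L\ge1$. For some integer $s\ge1$ and $\lambda=d\log(3dLs)$,*
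$$m_j\ge C\lambda^2s,\qquad e_j=C\lambda\,\mathfrak R_s(\mathcal D_j)+1/s .$$

*(B) $\mathcal D_j=\mathcal C_d$, $m_j\ge2$, and*
$$e_j=C_d\,m_j^{-2/d}\quad(d\ge2),\qquad e_j=C(m_j^{-1}\log m_j)^2\quad(d=1).$$

*Let $\omega$ be continuous, concave and nondecreasing with $\omega(0)=0$. Suppose that $F:\mathcal X\to\mathbb R$ satisfies*
$$|F(\mathbf P)-F(\mathbf P')|\le\omega\Big(\sum_j\|P_j-P_j'\|_{\mathcal D_j}\Big).\tag{2}$$
*Then for every Borel probability measure $\mu$ on $\mathcal X$ and every $\eta>0$, some $H\in\mathcal H_{\mathbf m}$ satisfies both*
$$\|F-H\|_\infty\le2\,\omega_F\Big(\sum_jC_{n_j}m_j^{-1/n_j}\Big)+\eta\tag{3}$$
*and*
$$\|F-H\|_{L^1(\mu)}\le\omega\Big(\sum_je_j\Big)+\eta.\tag{4}$$

The theorem covers every continuous $F$. Indeed, $\|P-P'\|_{\mathcal C_d}\le W_1(P,P')$, and $\mathcal C_d$ separates probability measures because smooth functions are differences of convex ones. By compactness, $\|\cdot\|_{\mathcal C_d}$ metrizes weak convergence, so (2) holds in type (B) for some $\omega$. Letting $m_j\to\infty$ in (3) recovers the theorem of Yang et al. Inequality (3) alone is the routine histogram bound. The contribution is (4).

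For the converse, let $\mathcal D$ be convex and symmetric. Its fat-shattering dimension $\operatorname{fat}(\gamma)$ is the largest size of a finite set $Z$ such that every map $Z\to[-\gamma,\gamma]$ extends to a member of $\mathcal D$.

**Theorem 3.2.** *If $\operatorname{fat}(\gamma)\ge Cm$, then there are a finite set $\mathcal D'\subset\mathcal D$ and a distribution $\mu$ such that $F(P)=\max_{\phi\in\mathcal D'}\mathbb E_P\phi$ satisfies*
$$\int|F(P)-g(\mathbb E_Pf)|\,d\mu(P)\ge\gamma/128$$
*for all Borel maps $f:[0,1]^d\to\mathbb R^m$ and $g:\mathbb R^m\to\mathbb R$.*

Define $\mathcal E_m(\mathcal D)=\sup_{F,\mu}\inf_{H\in\mathcal H_m}\|F-H\|_{L^1(\mu)}$. Here $F$ ranges over the functionals on $\mathcal P([0,1]^d)$ that are 1-Lipschitz for $\|\cdot\|_{\mathcal D}$, and $h$ is as in Theorem 3.1.

**Corollary 3.3.** *Let $\mathcal D$ be convex, symmetric, uniformly Lipschitz and bounded by $1$. For $0<\alpha\le1/2$,*
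$$\mathcal E_m(\mathcal D)\le m^{-\alpha+o(1)}\iff\mathfrak R_m(\mathcal D)\le m^{-\alpha+o(1)}.$$

Thus the latent dimension suffers from the curse of dimensionality exactly when sampling does, and with the same exponent.

## 4 Exact Rates for Statistical Distance Surrogates

We keep the assumption that $h$ is continuous and non-polynomial.

### 4.1 Semiconcave Functionals

Call $F$ *$L$-semiconcave* on $\mathcal P([0,1]^d)$ if
$$(x_1,\dots,x_n)\mapsto F\Big(\frac1n\sum_i\delta_{x_i}\Big)-\frac Ln\sum_i|x_i|^2$$
is concave for every $n$. Call $F$ *$L$-semiconvex* if $-F$ is $L$-semiconcave. Semiconcavity is preserved by infima. It therefore holds in each input for $W_p^p$ with $p\ge2$, for multi-marginal transport with a $C^2$ cost, and for the $k$-means cost.

**Theorem 4.1.** *Let $K_j=[0,1]^{n_j}$ with $n_j\ge2$. Let $\mathcal F$ consist of the functionals that, in each input separately, are 1-Lipschitz for $W_1$ and either 1-semiconcave or 1-semiconvex. Then*
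$$\sup_{F\in\mathcal F}\ \sup_\mu\ \inf_{H\in\mathcal H_{\mathbf m}}\|F-H\|_{L^1(\mu)}\asymp\sum_{j=1}^km_j^{-2/n_j},$$
*with constants depending only on $k,n_1,\dots,n_k$.*

In dimensions two and three, these rates are faster than the Monte Carlo rate $m^{-1/2}$.

### 4.2 Discriminators for the Variational Formula

The optimal discriminator can jump when the measures are perturbed, as Yang et al. observe, so a density theorem for continuous functions does not apply to it directly. We estimate the training loss instead.

Let $\mathcal V_m$ consist of the pairs of networks
$$D_i(x,P,Q)=g_i(\mathbb E_Pf_1,\mathbb E_Qf_2,f_3(x)),\qquad i=1,2,$$
in which $f_1,f_2$ take values in $\mathbb R^m$ and
$$D_1(x,P,Q)+D_2(y,P,Q)\le|x-y|^2$$
for all $x,y\in[0,1]^d$ and $P,Q\in\mathcal P([0,1]^d)$.

**Theorem 4.2.** *For $d\ge2$, with constants depending only on $d$,*
$$\sup_\mu\ \inf_{(D_1,D_2)\in\mathcal V_m}\int\Big[W_2^2(P,Q)-\mathbb E_PD_1(\cdot,P,Q)-\mathbb E_QD_2(\cdot,P,Q)\Big]d\mu\asymp m^{-2/d}.$$
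*The lower bound holds even with $Q$ fixed, as in a GAN with one target.*

## 5 Summary and Discussion

We have supplemented the density of the networks (1) with bounds on their latent dimension that hold for every input distribution. The bounds are of exact order for semiconcave functionals and for quadratic transport discriminators when $d\ge2$.

We do not bound the hidden widths or analyze training. A logarithmic gap remains for $d=1$. The lower bounds concern classes of functionals and the discriminator problem, so the single number $W_2^2(P,Q)$ might admit a faster rate. It also remains to describe $\mathcal E_m(\mathcal D)$ for general classes when it decays faster than $m^{-1/2}$.

## 6 Supplementary Material

### 6.1 The Random Encoder

For a bounded set $\mathcal A\subset\mathbb R^N$, define
$$\mathfrak R_{s,q}(\mathcal A)=\sup\Big\{\mathbb E\sup_{a\in\mathcal A}\Big|\sum_i\varepsilon_ir_ia_i\Big|:\ \|r\|_1\le1,\ \|r\|_q\le s^{1/q-1}\Big\}.$$
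The symbol $\odot$ denotes the coordinatewise product.

**Lemma 1.** *Let $s,J\ge1$ and $q\ge2$ be integers with $N\le s2^J$. There are a random linear map $A:\mathbb R^N\to\mathbb R^m$, with $m\le CsJ(J+q)$, and a random continuous map $R:\mathbb R^m\to\mathbb R^N$ such that*
$$\mathbb E\sup_{a\in\mathcal A}|\langle a,R(Ap)-p\rangle|\le8J\,\mathfrak R_{s,q}(\mathcal A)$$
*for every probability vector $p$ and every bounded $\mathcal A$. The pair $(A,R)$ takes finitely many values.*

*Proof.* Pad with zeros so that $N=s2^J$.

First consider a vector $x\ge0$. Record its mass $w=\sum_ix_i$. Assign the coordinates independently and uniformly to $2s$ buckets and record the bucket sums. Repeat this assignment $B=J+2q$ times independently. Let $y_i$ be the smallest of the $B$ sums containing coordinate $i$, and put $\tilde x_i=(y_i-w/s)_+$.

Since $y_i\ge x_i$,
$$|x_i-\tilde x_i|\le\min(x_i,w/s)+z_i,\qquad z_i=(y_i-x_i-w/s)_+ .$$
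Markov's inequality and independence give $\Pr(y_i-x_i>\tau w/s)\le(2\tau)^{-B}$. Hence, for $u\in\{1,q\}$,
$$\sum_i\mathbb Ez_i^u\le N2^{-B}(w/s)^u\int_0^\infty\frac{u\tau^{u-1}}{(1+\tau)^B}\,d\tau\le w^us^{1-u},$$
because the integral is at most $u/(B-u)\le1$. Also $\sum_i\min(x_i,w/s)^u\le w^us^{1-u}$. Thus
$$\mathbb E\|x-\tilde x\|_u\le2ws^{1/u-1},\qquad u\in\{1,q\}.\tag{5}$$

Now start from $x^0=p$ and $Z_0=\{1,\dots,N\}$. At step $j<J$, split $Z_j$ into consecutive pairs. Give each pair the signs $(+,-)$ or $(-,+)$ by a fresh fair coin. This defines a vector $\sigma^j$, set to zero outside $Z_j$. Put
$$Z_{j+1}=\{i:\sigma^j_i=1\},\qquad x^{j+1}=x^j+\sigma^j\odot x^j.$$
Each $x^j$ is nonnegative, supported on $Z_j$ and linear in $p$, and $\mathbb E\|x^j\|_1=1$.

The map $A$ applies the bucket construction independently to $x^0,\dots,x^{J-1}$, and records the $s$ coordinates of $x^J$ in $Z_J$. Define
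$$R(Ap)=x^J-\sum_{j<J}\sigma^j\odot\tilde x^j.$$
This formula is piecewise linear in the records. With $r^j=x^j-\tilde x^j$, telescoping gives
$$R(Ap)-p=\sum_{j<J}\sigma^j\odot r^j.$$

Condition on $Z_j$ and $r^j$. The signs on the first members of the pairs are independent and uniform, and so are those on the second members. The conditional expectation of $\sup_a|\langle a,\sigma^j\odot r^j\rangle|$ is therefore at most
$$2\big(\|r^j\|_1+s^{1-1/q}\|r^j\|_q\big)\mathfrak R_{s,q}(\mathcal A).$$
Apply (5) and sum over $j$. ∎

### 6.2 Fine Scales of Convex Functions

Extend each $\phi\in\mathcal C_d$ to a convex 1-Lipschitz function on $\mathbb R^d$. Let $I_\ell$ be multilinear interpolation on the grid $G_\ell\subset[0,1]^d$ of mesh $t=2^{-\ell}$. For $\ell\ge1$, put
$$a^\ell_z(\phi)=\phi(z)-I_{\ell-1}\phi(z)\quad(z\in G_\ell),\qquad\mathcal A_\ell=\{a^\ell(\phi):\phi\in\mathcal C_d\}.$$

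The value $I_{\ell-1}\phi(z)$ is the average of $\phi(z+t\sigma)$ over a symmetric set of vectors $\sigma\in\{-1,0,1\}^d$. We call these points, together with $z$, the *stencil* of $z$. Thus $-2a^\ell_z(\phi)$ is an average of the nonnegative second differences $\phi(z+t\sigma)-2\phi(z)+\phi(z-t\sigma)$.

For fixed $\sigma\ne0$, these differences telescope along a grid line to at most $2\sqrt d\,t$, and there are at most $C_dt^{1-d}$ lines. Hence every $a\in\mathcal A_\ell$ satisfies
$$-\sqrt d\,t\le a_z\le0,\qquad\|a\|_1\le C_dt^{2-d}.\tag{6}$$

We use the theorem of Bronshtein (1976): a uniformly bounded, uniformly Lipschitz family of convex functions on a fixed $d$-dimensional cube has entropy $O(\delta^{-d/2})$ in the uniform norm. The next lemma gains a power of $t^2/\delta$. Its use of a hitting set of slopes is related to the dual caps of polytope approximation (Arya et al., 2012).

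**Lemma 2.** *Let $d\ge2$ and $\delta>0$. Then $\mathcal A_\ell$ is covered by at most*
$$\exp\big(C_d\,\delta^{-d/2}(t^2/\delta)^{2/5}\big)$$
*sets of $\ell_\infty$-diameter at most $4\delta$.*

*Proof.* By (6), we may assume $\delta\le\sqrt d\,t$. Set
$$\rho=\sqrt\delta/4,\qquad T=\big\lfloor\sqrt\delta/(4\sqrt d\,t)\big\rfloor .$$
If $T<10$, then $t^2/\delta\ge c_d$ and Bronshtein's theorem suffices. Assume $T\ge10$, and note that $T\rho\le1$.

*Step 1: a sparse set of slopes.* We construct a $T\rho\mathbb Z^d$-periodic set $\Xi$ with at most $C_dT^{d-1}\log T$ points per period. It will meet every compact convex set that contains a ball of radius $\rho$ and has diameter at least $T\rho$.

Rescale so that $\rho=1$. Such a convex set has a point at distance at least $T/2$ from the center of the ball. It therefore contains the $1/2$-neighborhood of a segment of length $T/4$. Round the endpoints to the lattice $(2d)^{-1}\mathbb Z^d$, whose covering radius is at most $1/4$.

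The closed $1/4$-neighborhood of the new segment lies in the set. This tube contains at least $T/5$ lattice points that are distinct modulo $T\mathbb Z^d$. Modulo $T\mathbb Z^d$, there are $(2dT)^d$ lattice points and at most $(2dT)^{2d}$ such tubes. By the union bound, $C_dT^{d-1}\log T$ random residues meet all the tubes with positive probability.

*Step 2: approximate subgradients.* Let $\Phi=\phi+|\cdot|^2/2$, with Legendre transform $\Phi^*$. For $x\in[0,1]^d$, choose $\xi_x\in\partial\Phi(x)$ and define
$$\Gamma^\phi_x(\xi)=\Phi(x)+\Phi^*(\xi)-x\cdot\xi,\qquad S^\phi_x(\tau)=\{\xi:\Gamma_x^\phi(\xi)\le\tau\}.$$
The function $\Gamma_x^\phi$ is convex. The Lipschitz bound on $\phi$ and the strong convexity of $\Phi$ give
$$\tfrac12(|\xi-x|-1)_+^2\le\Gamma_x^\phi(\xi)\le\tfrac12|\xi-\xi_x|^2 .$$
So all the sets $S^\phi_x(\sqrt d)$ lie in one cube $\Lambda$ depending only on $d$, and $S^\phi_x(\delta)$ contains a ball of radius $4\rho$. Convexity also gives
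$$\operatorname{diam}S_x^\phi(\lambda\tau)\le\lambda\operatorname{diam}S_x^\phi(\tau)\qquad(\lambda\ge1).\tag{7}$$

Call $x$ *rough* for $\phi$ if $\operatorname{diam}S^\phi_x(\delta)\ge8T\rho$. Suppose that $x$ is not rough and $|v|\le2\sqrt d\,t$. Then $8T\rho|v|\le\delta$, so (7) yields $(\xi-\xi_x)\cdot v\le\max(\delta,\Gamma_x^\phi(\xi))$ for all $\xi$. Consequently,
$$0\le\Phi(x+v)-\Phi(x)-\xi_x\cdot v=\sup_\xi\big[(\xi-\xi_x)\cdot v-\Gamma^\phi_x(\xi)\big]\le\delta .$$
The functional $a^\ell_z$ annihilates affine functions and is nonpositive on convex ones. If the stencil of $z$ contains a point that is not rough, it follows that
$$|a_z^\ell(\phi)|\le|a_z^\ell(\Phi)|\le\delta.\tag{8}$$

*Step 3: values on $\Xi$ determine the function at rough points.* Take $\phi,\psi\in\mathcal C_d$, put $\Psi=\psi+|\cdot|^2/2$, and suppose that
$$|\Phi^*-\Psi^*|\le\delta\quad\text{on }\Xi\cap\Lambda.\tag{9}$$
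Let $x$ be rough for $\phi$ and put $\Delta=\psi(x)-\phi(x)$. We claim that $|\Delta|\le2\delta$. By (9),
$$|\Gamma_x^\psi-\Gamma_x^\phi-\Delta|\le\delta\quad\text{on }\Xi\cap\Lambda.\tag{10}$$

Shrink $S_x^\phi(\delta)$ by the factor $1/4$ toward each endpoint of a diameter. By Step 1, both copies meet $\Xi$. We obtain $\xi_1,\xi_2\in\Xi\cap S^\phi_x(\delta)$ with $|\xi_1-\xi_2|\ge4T\rho$. By (10), $0\le\Gamma_x^\psi(\xi_i)\le\Delta+2\delta$, and so $\Delta\ge-2\delta$.

Suppose that $\Delta>2\delta$. Then $\xi_1,\xi_2\in S_x^\psi(2\Delta)$, so by (7) the set $S^\psi_x(\Delta/2)$ has diameter at least $T\rho$. It contains a ball of radius $\rho$, and it lies in $\Lambda$ because $\Delta\le2\sqrt d$. It therefore contains some $\xi\in\Xi\cap\Lambda$. Now (10) gives $\Delta/2\ge\Gamma^\psi_x(\xi)\ge\Delta-\delta$, a contradiction. This proves the claim.

If $|a^\ell_z(\phi)|>\delta$, the whole stencil of $z$ is rough by (8), and the claim gives $|a^\ell_z(\phi)-a^\ell_z(\psi)|\le4\delta$. The same holds if $|a^\ell_z(\psi)|>\delta$, by symmetry, and it is immediate in the remaining case. Thus (9) implies $\|a^\ell(\phi)-a^\ell(\psi)\|_\infty\le4\delta$.

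*Step 4: counting.* The convex functions $\Phi^*$ satisfy $0\le\Phi^*(\xi)\le(|\xi|+1)^2/2$, so they are uniformly bounded and uniformly Lipschitz on $\Lambda$. Bronshtein's theorem splits them into at most $\exp(C_d(T\delta)^{-d/2})$ groups of diameter at most $T\delta$ on $\Lambda$.

Each group splits into at most $(T+1)^{|\Xi\cap\Lambda|}$ parts within which (9) holds. By Step 1, $|\Xi\cap\Lambda|\le C_d\delta^{-d/2}T^{-1}\log T$. Since $d\ge2$, the logarithm of the total number of parts is at most
$$C_d\,\delta^{-d/2}T^{-1}\log^2T\le C_d\,\delta^{-d/2}T^{-4/5}.$$
Finally, $T\ge c_d\sqrt\delta/t$. ∎

**Lemma 3.** *For $d\ge2$ there is $\kappa=\kappa(d)>0$ such that*
$$\mathfrak R_{s,6}(\mathcal A_\ell)\le C_d\,s^{-2/d}\theta^\kappa,\qquad\theta=ts^{1/d}.$$

*Proof.* Fix $r$ with $\|r\|_1\le1$ and $\|r\|_6\le s^{-5/6}$. Interpolation gives $\|r\|_2\le s^{-1/2}$.

Let $\delta_i=2^i\delta_0$, with $\delta_0>0$ to be chosen. By Lemma 2, approximate each $a\in\mathcal A_\ell$ within $4\delta_i$ in $\ell_\infty$ by a representative $\pi_ia\in\mathcal A_\ell$. Stop at the first index with $\delta_i\ge\sqrt d\,t$, and take $\pi_ia=0$ there.

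The remainder $a-\pi_0a$ contributes at most $4\delta_0$ to the Rademacher sum. By (6), each increment $b=\pi_ia-\pi_{i+1}a$ has $\|b\|_\infty\le12\delta_i$ and $\|b\|_1\le C_dt^{2-d}$. Bounding $\|r\odot b\|_2$ by $\|r\|_2\|b\|_\infty$ or by $\|r\|_6\|b\|_3$ gives
$$\|r\odot b\|_2\le C_d\,s^{-1/2}\delta_i\Big(\frac{t^{2-d}}{s\delta_i}\Big)^\beta,\qquad\beta\in\{0,1/3\}.$$

For $n$ Rademacher sums whose coefficient vectors have Euclidean norm at most $\tau$, the expected largest absolute value is at most $\tau\sqrt{2\log2n}$. Apply this to the increments. The factor $2$ inside the logarithm is harmless, because $\delta^{-d/2}(t^2/\delta)^{2/5}\ge c_d$ for $\delta\le\sqrt d\,t$. Writing $\delta_i=x_is^{-2/d}$, we obtain
$$\mathfrak R_{s,6}(\mathcal A_\ell)\le C_d\,s^{-2/d}\Big(x_0+\theta^{\alpha_2}\sum_{i\ge0}x_i^{-\alpha_1}\Big),$$
where
$$\alpha_1=\frac d4+\beta-\frac45,\qquad\alpha_2=\frac25-\beta(d-2).$$
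Choose $\beta=1/3$ for $d=2,3$ and $\beta=0$ for $d\ge4$. In each case $\alpha_1,\alpha_2>0$. Sum the geometric series and take $x_0=\theta^\kappa$ with $\kappa=\alpha_2/(1+\alpha_1)$. ∎

### 6.3 Proof of the Approximation Theorem

We first recover each measure from its features. Dividing a budget of random measurements among dyadic scales is a standard device; see Heinrich (1992).

**Lemma 4.** *Let $(\mathcal D,m,e)$ be of type (A) or (B). There are a random continuous feature map $f:[0,1]^d\to\mathbb R^{\lfloor m/2\rfloor}$ and a random continuous decoder, which sends $\mathbb E_Pf$ to a signed measure $\hat P$ on a fixed finite grid, such that*
$$\mathbb E\|P-\hat P\|_{\mathcal D}\le e\qquad\text{for every }P\in\mathcal P([0,1]^d).$$
*There are finitely many realizations. In type (B), $\hat P$ has total mass one.*

*Proof.* For type (A), take the grid of mesh $1/\lceil\sqrt dLs\rceil$. It has $N$ nodes, where $s\le N\le e^\lambda$, and multilinear interpolation on it has error at most $1/s$ on $\mathcal D$. The expectations of its hat functions form a probability vector $p$.

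Apply Lemma 1 to $p$ with $J=\lceil\log_2N\rceil$ and $q=2+\lceil\log_2s\rceil$, letting $\mathcal A$ be the restriction of $\mathcal D$ to the grid. This uses at most $C\lambda^2s$ features. Let $\hat P$ have the weights $R(Ap)$.

Every $r$ in the definition of $\mathfrak R_{s,q}$ now has $\|r\|_\infty\le2/s$. Hence $r/2$ is a convex combination of vectors with $s$ entries $\pm1/s$ and all other entries zero. It follows that $\mathfrak R_{s,q}(\mathcal A)\le2\mathfrak R_s(\mathcal D)$, which proves this case.

For type (B), fix an integer $n\ge1$ and put $M=2^{dn}$. Let $p^\ell$ be the vector of expectations of the hat functions on $G_\ell$. The interpolation spaces are nested, so
$$\mathbb E_PI_{2n}\phi=\mathbb E_PI_n\phi+\sum_{i=1}^n\langle a^{n+i}(\phi),p^{n+i}\rangle .\tag{11}$$
Moreover, $\|\phi-I_{2n}\phi\|_\infty\le\sqrt d\,M^{-2/d}$ for $\phi\in\mathcal C_d$.

Record $p^n$ exactly. Apply Lemma 1 to $p^{n+i}$ with $s_i=\lceil Mi^{-4}\rceil$, for which we can take $J_i\le C_di$. Define $\int\phi\,d\hat P$ by substituting the decoded vectors on the right of (11). This functional is linear in the values of $\phi$ on $G_{2n}$ and is exact on constants.

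If $d\ge2$, use $q=6$. The number of features is at most
$$C_d\Big(M+\sum_{i\le n}s_ii^2\Big)\le C_d(M+n^3)\le C_dM.$$
At level $n+i$ we have $\theta\le2^{-i}$. Lemmas 1 and 3 therefore give
$$\mathbb E\|P-\hat P\|_{\mathcal C_d}\le C_dM^{-2/d}\Big(1+\sum_{i\ge1}i^{1+8/d}2^{-\kappa i}\Big)\le C_dM^{-2/d}.$$

If $d=1$, use $q=n+2$. Then $\|r\|_\infty\le2/s_i$, and (6) gives $\mathfrak R_{s_i,q}(\mathcal A_{n+i})\le C2^{-n-i}/s_i$. The total error is at most $CM^{-2}$, with at most $CM\log M$ features.

In both cases, choose the largest $n$ that the budget allows. If there is none, take $\hat P=\delta_0$ and enlarge the constant. ∎

**Proof of Theorem 3.1.** Apply Lemma 4 to each input. By Fubini's theorem, some realization satisfies
$$\int\sum_j\|P_j-\hat P_j\|_{\mathcal D_j}\,d\mu\le\sum_je_j.$$
Extend $F$ to tuples of signed measures by McShane's formula,
$$\bar F(\boldsymbol\nu)=\inf_{\mathbf P'\in\mathcal X}\Big[F(\mathbf P')+\omega\Big(\sum_j\|\nu_j-P_j'\|_{\mathcal D_j}\Big)\Big].$$
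Since $\omega$ is subadditive, $\bar F$ extends $F$ and satisfies (2). Thus $F_1(\mathbf P)=\bar F(\hat{\mathbf P})$ is a continuous function of the pooled features. Jensen's inequality gives $\|F-F_1\|_{L^1(\mu)}\le\omega(\sum_je_j)$.

Spend the other half of the features on the hat functions of the finest uniform grid that fits. Move the resulting mass at each node to a nearest point of $K_j$. This gives $\bar P_j\in\mathcal P(K_j)$ with
$$W_1(P_j,\bar P_j)\le C_{n_j}m_j^{-1/n_j}.$$
If no grid fits, any fixed $\bar P_j$ will do. Put $F_0(\mathbf P)=F(\bar{\mathbf P})$ and $\tau=\omega_F(\sum_jC_{n_j}m_j^{-1/n_j})$.

The interval $[F_0-\tau,F_0+\tau]$ contains $F$. Clipping $F_1$ to this interval does not increase the pointwise error, and makes it at most $2\tau$. The clipped function has the form (1) with continuous $f_j$. By Tietze's theorem, its outer function $g$ can be taken continuous on the whole latent space.

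Finally, networks with one hidden layer and a continuous non-polynomial activation are dense in the continuous functions on every compact subset of a Euclidean space (Leshno et al., 1993). Composing with approximations of the identity gives the same at every fixed depth. Approximate $g$ on a compact neighborhood of the range of the features, and then approximate the $f_j$. The composite changes uniformly by at most $\eta$, and the latent dimensions are unchanged. ∎

### 6.4 Proof of the Converse

We bound the information carried by noisy linear measurements, in the spirit of Price and Woodruff (2011), and then use the standard reduction from the indexing problem.

**Lemma 5.** *Let $w$ be uniform on $\{0,1\}^B$ with $B\ge M/10$, and let $V\in\{\pm1\}^M$ be a function of $w$. Let $U$ be independent of $w$ and uniform on $[-1/8,1/8]^M$. If $A$ is linear of rank at most $cM$, then any estimate of $w$ from $Y=A(V+U)$ has at least $B/4$ wrong bits in expectation.*

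*Proof.* The case $A=0$ is trivial, so we may assume that $A$ has $m\ge1$ orthonormal rows. Since $\mathbb E|Y|^2\le2M$, the differential entropy of $Y$ is at most $\frac m2\log(4\pi eM/m)$.

By the Cauchy–Binet formula, some $m\times m$ minor of $A$ has absolute value at least $\binom Mm^{-1/2}$. Conditioning on the other coordinates of $U$ shows that the entropy of $AU$ is at least $-m\log4-\frac12\log\binom Mm$. For small $c$, the mutual information therefore satisfies
$$I(w;Y)\le m\log(CM/m)\le B/10.$$

Suppose that the expected fraction of wrong bits were below $1/4$. Independence of the bits, Fano's inequality and concavity of the binary entropy would give
$$I(w;Y)\ge B\big(\log2-\tfrac14\log4-\tfrac34\log\tfrac43\big)>B/10,$$
a contradiction. ∎

Given $2n$ distinct points $x_1^\pm,\dots,x_n^\pm$ and $u\in[-2,2]^n$, write
$$P_u=\frac1{2n}\sum_{l=1}^n\Big[(1+u_l/2)\delta_{x_l^+}+(1-u_l/2)\delta_{x_l^-}\Big].\tag{12}$$

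**Proof of Theorem 3.2.** Take $M$ to be a large constant multiple of $m$, and let $B=\lceil M/10\rceil$. Use (12) with $n=2M$ on a set shattered at scale $\gamma$. For each $v\in\{\pm1\}^{2M}$, choose $\phi_v\in\mathcal D$ with $\phi_v(x_l^\pm)=\pm\gamma v_l$. Then
$$\mathbb E_{P_u}\phi_v=\gamma\langle u,v\rangle/(4M).$$

By greedy packing and Hoeffding's inequality, $\{\pm1\}^M$ contains at least $e^{M/8}\ge2^B$ words at mutual Hamming distance at least $M/4$. Label $2^B$ of them as $V(w)$, $w\in\{0,1\}^B$. Let $\mathbf e_i$ be the $i$-th unit vector of $\{0,1\}^B$, and set
$$v(w,i)=(V(w),V(\mathbf e_i)),\qquad\mathcal D'=\{\phi_{v(w,i)}:w_i=1\}.$$
Let $\mu$ be the law of $P_u$ for $u=v(w,i)+(U,0)$, where $w,U$ are as in Lemma 5 and $i$ is independent and uniform on $\{1,\dots,B\}$.

If $w_i=1$, then
$$F(P_u)\ge\frac\gamma{4M}\Big(2M-\frac M8\Big)=\frac{15\gamma}{32}.$$
If $w_i=0$, every word defining $\mathcal D'$ differs from $v(w,i)$ in at least $M/4$ places, so
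$$F(P_u)\le\frac\gamma{4M}\Big(2M-\frac M2+\frac M8\Big)=\frac{13\gamma}{32}.$$

Now $\mathbb E_{P_u}f=b_i+A(V(w)+U)$, where the vectors $b_i$ are fixed and the $m\times M$ matrix $A$ does not depend on $i$. Comparing $g(b_i+Y)$ with $14\gamma/32$ therefore estimates each bit $w_i$ from $Y$. By Lemma 5, the estimate of a random bit is wrong with probability at least $1/4$. Whenever it is wrong, the approximation error is at least $\gamma/32$. ∎

**Proof of Corollary 3.3.** The implication from right to left is Theorem 3.1(A), with $s$ of order $m/\log^2m$.

For the other direction, Theorem 3.2 gives $\operatorname{fat}(\gamma)\le\gamma^{-1/\alpha-o(1)}$ as $\gamma\to0$. By Mendelson and Vershynin (2003, Theorem 1), a class bounded by $1$ has $L^2(P)$-entropy at most $C\operatorname{fat}(c\gamma)\log(2/\gamma)$ at scale $\gamma\in(0,1)$, for every probability measure $P$. Dudley's entropy integral, truncated at $s^{-\alpha}$, gives
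$$\mathfrak R_s(\mathcal D)\le Cs^{-\alpha}+Cs^{-1/2}\int_{s^{-\alpha}}^1\sqrt{1+\operatorname{fat}(c\gamma)\log(2/\gamma)}\,d\gamma\le s^{-\alpha+o(1)}.\qquad∎$$

### 6.5 Proofs for the Statistical Distance Surrogates

**Proof of Theorem 4.1.** For the upper bound, we verify (2) with the classes $\mathcal C_{n_j}$ and a linear $\omega$, one input at a time. Replacing $F$ by $-F$ if necessary, assume that it is semiconvex in that input.

The functional $G(P)=F(P)+\mathbb E_P|x|^2$ is $L$-Lipschitz for $W_1$, with $L=1+2\sqrt d$. On empirical measures it is a symmetric convex function of the points. Let $P,P'$ be the empirical measures of interior points $(x_i)_{i\le n}$ and $(x_i')_{i\le n}$. Take a subgradient $(\xi_i/n)_i$ at $(x_i)_i$, so that $|\xi_i|\le L$. By symmetry,
$$G(P')-G(P)\ge\max_\pi\frac1n\sum_i\xi_i\cdot x'_{\pi(i)}-\frac1n\sum_i\xi_i\cdot x_i ,$$
where $\pi$ ranges over permutations.

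By duality for the assignment problem, there are numbers $b_i$ for which the maximum equals $\mathbb E_{P'}\phi+\frac1n\sum_ib_i$, with $\phi(y)=\max_i(\xi_i\cdot y-b_i)$. Since $\xi_i\cdot x_i\le\phi(x_i)+b_i$,
$$G(P')-G(P)\ge\mathbb E_{P'}\phi-\mathbb E_P\phi\ge-L\|P-P'\|_{\mathcal C_d}.$$
Exchange $P$ and $P'$, subtract the second moment, and pass to weak limits. This gives
$$|F(P)-F(P')|\le(1+4\sqrt d)\|P-P'\|_{\mathcal C_d}$$
for all $P,P'$, so Theorem 3.1(B) applies. An input with $m_j=1$ can be frozen at a bounded cost.

For the lower bound, choose $j$ maximizing $m_j^{-2/n_j}$ and freeze the other inputs. Let $\mathcal D$ consist of the $C^2$ functions whose values, gradients and Hessians have norm at most one. Disjoint bumps of width $C_d\sqrt\gamma$ show that $\operatorname{fat}(\gamma)\ge c_d\gamma^{-d/2}$ for small $\gamma$. Apply Theorem 3.2 with $\gamma=c_dm_j^{-2/d}$. The resulting maximum of linear functionals is 1-Lipschitz and 1-semiconvex, so it belongs to $\mathcal F$. ∎

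**Proof of Theorem 4.2.** For the upper bound, we may assume $m\ge2$. By Kantorovich duality, every $(P,Q)$ has optimal potentials $(\phi,\psi)$ with $\phi(0)=0$ and
$$\phi(x)=\min_y\big(|x-y|^2-\psi(y)\big),\qquad\psi(y)=\min_x\big(|x-y|^2-\phi(x)\big).$$
Each potential is a difference of two convex $2\sqrt d$-Lipschitz functions on the cube. By the Arzelà–Ascoli theorem, the set of such pairs contains a finite uniform $\eta$-net $(\phi_i,\psi_i)$.

Take $\hat P,\hat Q$ from Lemma 4 in type (B). They have mass one, so each score $\int\phi_i\,d\hat P+\int\psi_i\,d\hat Q$ differs from $\mathbb E_P\phi_i+\mathbb E_Q\psi_i$ by at most
$$\Delta=4\sqrt d\,\big(\|P-\hat P\|_{\mathcal C_d}+\|Q-\hat Q\|_{\mathcal C_d}\big).$$

Average the pairs with softmax weights of their scores, at a fixed temperature low enough that the average score is within $\eta$ of the largest. The resulting pair satisfies the constraint and is continuous in the point and in the pooled features. Its duality gap is at most $2\Delta+3\eta$. For some realization, $\int\Delta\,d\mu\le C_dm^{-2/d}$. Approximate both functions within $\eta$ by networks, as in the proof of Theorem 3.1, and subtract $\eta$ from each to restore the constraint. Taking $\eta=m^{-2/d}$ proves the upper bound.

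For the lower bound, let $M$ be a large constant multiple of $m$. Choose $M$ disjoint pairs $x_l^\pm$ of adjacent nodes in a grid of mesh $t\ge c_dM^{-1/d}$. Use (12) with $n=M$, and take $Q=P_0$ and $P=P_{V+U}$. Here $V$ is uniform on $\{\pm1\}^M$ and $U$ is as in Lemma 5.

Consider the plan that leaves the common mass in place and, for each $l$, moves the mass $|V_l+U_l|/(4M)\ge7/(32M)$ from $x_l^{V_l}$ to $x_l^{-V_l}$. It is optimal, because all excess mass must travel a distance of at least $t$. The duality gap is the integral against this plan of the nonnegative slack
$$S(x,y)=|x-y|^2-D_1(x,P,Q)-D_2(y,P,Q).$$
For each $l$,
$$S(x_l^+,x_l^-)+S(x_l^-,x_l^+)=2t^2+S(x_l^+,x_l^+)+S(x_l^-,x_l^-)\ge2t^2 .$$

Estimate $V_l$ by the direction with the smaller slack. A wrong estimate contributes at least $7t^2/(32M)$ to the gap. These estimates depend on $V+U$ only through $m$ linear measurements, so by Lemma 5 at least $M/4$ of them are wrong in expectation. The mean gap is therefore at least $7t^2/128\ge c_dm^{-2/d}$. ∎
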